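# Short Proofs of Error Bounds for Penalized and Constrained Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

James, Paulson and Rusmevichientong (2013) bound the $\ell_1$ and $\ell_2$ errors of an $\ell_1$-penalized generalized linear model (GLM) fitted under linear equality constraints. We prove their main theorem, the deterministic bound, from two chains of inequalities and no lemmas, with constants at least as good as theirs. We also give a self-contained proof of the accompanying high probability bound. There, Jensen's inequality reduces restricted strong convexity to a lower bound on a seminorm, so that no peeling, chaining or concentration theorem is needed. The high probability bound is false as originally stated. We correct it in two respects and show by example that both need correcting.

**Keywords:** Constrained lasso; Generalized linear models; Restricted strong convexity; Error bounds

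## 1. Introduction

Consider independent and identically distributed pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, where $Y_i$ given $X_i=x$ has density

$$\exp\left(\frac{y\,x^T\beta^*-\psi(x^T\beta^*)}{a}+c(y)\right). \tag{1}$$

The scale $a>0$ is known, and $\psi$ is smooth with $\psi''>0$ on $\mathbb R$. When $\beta^*$ is known to satisfy $m$ linear equations $C\beta^*=b$, James, Paulson and Rusmevichientong (2013), henceforth JPR, estimate it by

$$\widehat\beta\in\arg\min_{C\beta=b}\ \mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n\left\{\psi(X_i^T\beta)-Y_iX_i^T\beta\right\}, \tag{2}$$

with $\lambda>0$. Their main result, Theorem 1, bounds $\widehat\beta-\beta^*$ when $\mathcal L$ is strongly convex at $\beta^*$ along a cone of directions, up to distance one. Their Theorem 2 applies it to random covariates.

Because the curvature is only local, a proof must rule out a distant solution. Negahban *et al.* (2012) and Wainwright (2019, Chapter 9) do so with a separate lemma about the objective on a sphere. Van de Geer (2007) and Fan *et al.* (2018) analyze an intermediate estimator and transfer its bound back. Loh and Wainwright (2015) add an $\ell_1$ side constraint and show first that the error is at most one. JPR follow Negahban *et al.* Their proof uses a deviation lemma, a cone lemma, a lower bound on the objective over three blocks of coordinates, and an argument by contradiction. We simplify this theory in two ways.

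**A Direct Deterministic Proof:** We compare the objective at $\widehat\beta$ and $\beta^*$ once, and apply the curvature hypothesis to one vector. The resulting inequality localizes the error and bounds it at the same time, so all of the auxiliary steps above disappear. The ingredients are known. Reading a cone condition off a basic inequality is standard (Bickel *et al.*, 2009; Huang and Zhang, 2012). The closest antecedent is Lemma 8 of Loh and Wainwright (2015), which uses convexity to turn local quadratic growth into linear growth at a distance. Our contribution here is to combine these two ideas in a single step, and to observe that the block decomposition of JPR is unnecessary.

**An Elementary Verification of Curvature:** For random covariates, JPR cite restricted strong convexity from Negahban *et al.* Its usual proof truncates a quadratic, applies contraction and concentration theorems, and then peels over scales (Loh and Wainwright, 2015, Appendix D; Wainwright, 2019, Chapter 9). Other proofs rely on Gaussian width bounds for empirical processes (Banerjee *et al.*, 2015; Bellec and Kuchibhotla, 2019). We instead bound each Taylor remainder below by a Huber function and move the sample average inside it. What remains is an average of absolute values of linear forms. It is homogeneous, so there is only one scale, and contraction for the absolute value takes one line. We have not seen this reduction elsewhere.

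Section 2 states the bounds, Section 3 gives the two counterexamples, and Section 4 concludes. Appendix A is the entire proof of the main theorem. Appendix B is needed only for the high probability bound.

## 2. Statistical Properties: Error Bounds

### 2.1 Deterministic Bounds

**Assumption 1** (Sparsity and Feasibility)**.** *The support $T$ of $\beta^*$ has $s$ elements, and $C\beta^*=b$.*

Write $u_T$ for the restriction of $u$ to $T$. For $J>1$, define

$$\mathbb C_J=\left\{u: Cu=0,\ \ \|u_{T^c}\|_1\le\frac{J+1}{J-1}\|u_T\|_1\right\},$$

$$D(u)=\mathcal L(\beta^*+u)-\mathcal L(\beta^*)-\nabla\mathcal L(\beta^*)^Tu .$$

The function $D$ is convex and nonnegative, with $D(0)=0$. The following result is proved in Appendix A.

**Theorem 1** (Deterministic Bounds)**.** *Let Assumption 1 hold, and fix $J>1$, $\kappa>0$ and any $k\ge s$. Suppose that*

$$D(u)\ge\kappa\|u\|_2^2\quad\text{for all } u\in\mathbb C_J\text{ with }\|u\|_2\le1, \tag{3}$$

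*and that*

$$J\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda<\frac{J\kappa}{(J+1)\sqrt k}. \tag{4}$$

*Then every solution of (2) satisfies*

$$\|\widehat\beta-\beta^*\|_2\le\sqrt k\left(1+\frac1J\right)\frac\lambda\kappa,\qquad \|\widehat\beta-\beta^*\|_1\le2k\left(1+\frac2{J-1}\right)\frac\lambda\kappa .$$

**Recovering the Original Theorem:** Theorem 1 of JPR is the case

$$k=2\max\{s-m,\,m\},$$

which is allowed because $k\ge(s-m)+m=s$. Their range for $\lambda$ and both of their bounds are then exactly those above. Their cone is also the same. They split $T$ into a set $\mathcal A$ of size $m$ and a set $S$ of size $s-m$, but these enter the cone only through $\|u_S\|_1+\|u_{\mathcal A}\|_1=\|u_T\|_1$. Their rank and invertibility conditions on $C$ are not needed.

The choice $k=s$ gives a strictly better result unless $m=s/2$. Thus the factor $\max\{s-m,m\}$ does not itself express a gain from the constraints. In this theorem the constraints help only by shrinking $\mathbb C_J$, which may allow a larger $\kappa$.

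### 2.2 High Probability Bounds

For random covariates we adopt the two distributional conditions of JPR.

**Assumption 2** (Covariates)**.** *The $X_i$ have mean zero, and there are $\kappa_\ell,\kappa_u>0$ such that, for all $u\in\mathbb R^p$,*

$$\mathsf E(X_i^Tu)^2\ge\kappa_\ell\|u\|_2^2,\qquad \mathsf E\exp(X_i^Tu)\le\exp(\kappa_u\|u\|_2^2/2).$$

**Assumption 3** (Bounded Variance Function)**.** *$\psi''\le M_\psi$ on $\mathbb R$.*

Our constants are built from

$$\mu=\frac{\kappa_\ell^{3/2}}{8\kappa_u},\qquad \tau=\frac{\kappa_u\|\beta^*\|_2}{\mu},\qquad \gamma=\min_{|t|\le\tau+\mu}\psi''(t),\qquad v=aM_\psi\kappa_u .$$

**Theorem 2** (High Probability Bounds)**.** *Let Assumptions 1–3 hold with $s\ge1$, and put*

$$c_1=\sqrt{32v},\qquad c_2=\frac{48c_1}{\gamma\mu^2},\qquad c_0=\max\left\{4,\ \frac{1024\kappa_u}{\mu^2},\ c_2^2\right\}.$$

*Let $q\ge\max\{p,2\}$, $n>c_0\,s\log q$ and $\lambda=c_1\sqrt{(\log q)/n}$. Then, with probability at least $1-4/q$, every solution of (2) satisfies*

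$$\|\widehat\beta-\beta^*\|_2\le c_2\sqrt{\frac{s\log q}{n}},\qquad \|\widehat\beta-\beta^*\|_1\le c_2\,s\sqrt{\frac{\log q}{n}} .$$

Appendix B contains the proof. When $p\ge n$, take $q=p$ and use $s\le2\max\{s-m,m\}$. This yields the sample size condition, the rates and the probability $1-c_3/n$ of Theorem 2 in JPR. Apart from displaying the known scale $a$, our statement differs from theirs in two respects.

1. Our constants involve the curvature $\gamma$, while theirs are said to depend only on $\kappa_\ell$, $\kappa_u$ and $M_\psi$. For linear regression, $\gamma=1$.
2. When $p<n$, we obtain probability $1-4/n$ by taking $q=n$, while they retain $\log p$.

## 3. Counterexamples

The original high probability statement fails in each of these respects. In both examples the covariates are independent random signs, $s=2$, $m=1$ and $\kappa_\ell=\kappa_u=M_\psi=a=1$. All assumptions of JPR hold. In this section $c_0,\dots,c_3$ are any proposed constants for their statement, and $\lambda=c_1\sqrt{(\log p)/n}$.

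### 3.1 Logistic Regression with a Large Signal

Let $\psi(t)=\log(1+e^t)$ and $\beta^*=(B,B,0,\dots,0)$, with the constraint $\beta_1=\beta_2$. Fix $p=n$ so large that $n>\max\{c_0\log n,c_3\}$. Since $0$ is feasible and $\mathcal L\ge0$, we have $\lambda\|\widehat\beta\|_1\le\mathcal L(0)=\log2$. The $\ell_1$ error is therefore at least $2B-(\log2)/\lambda$ for every sample. For large $B$ this exceeds the claimed bound, which does not depend on $B$.

### 3.2 Linear Regression in Fixed Dimension

Let $p=2$, $\beta^*=(1,1)$ and $Y_i=X_i^T\beta^*+e_i$ with standard normal noise, and impose $\beta_1=1$. Up to a constant, the objective is

$$\tfrac12\left(\beta_2-1-G/\sqrt n\right)^2+\lambda|\beta_2|,\qquad G=n^{-1/2}\sum_iX_{i2}e_i\sim N(0,1).$$

Hence $|\widehat\beta_2-1|\ge|G|/\sqrt n-\lambda$. The claimed bound $c_2\sqrt{(\log2)/n}$ fails whenever $|G|>(c_1+c_2)\sqrt{\log2}$. This event has a positive probability that does not depend on $n$, and so exceeds $c_3/n$ for large $n$.

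## 4. Conclusion

The deterministic bound of JPR follows from one comparison of objective values and one use of convexity along a ray. Its hypotheses can be verified for sub-Gaussian covariates with elementary moment inequalities. If the condition $Cu=0$ is deleted from the cone, both proofs apply unchanged to any constraint set containing $\beta^*$, including $C\beta\le b$. They do not quantify how much the constraints improve the estimate.

## A. Proof of Theorem 1

*Proof.* Put $\Delta=\widehat\beta-\beta^*$, $r=\|\Delta\|_2$ and $\rho=\sqrt k\,(1+1/J)\lambda/\kappa$. By (4), $\rho<1$. Since $\beta^*$ is feasible and vanishes off $T$,

$$\mathcal L(\widehat\beta)-\mathcal L(\beta^*)\le\lambda\left(\|\beta^*\|_1-\|\widehat\beta\|_1\right)\le\lambda\left(\|\Delta_T\|_1-\|\Delta_{T^c}\|_1\right).$$

Adding $-\nabla\mathcal L(\beta^*)^T\Delta\le(\lambda/J)\|\Delta\|_1$ gives

$$0\le D(\Delta)\le\lambda\left(1+\tfrac1J\right)\|\Delta_T\|_1-\lambda\left(1-\tfrac1J\right)\|\Delta_{T^c}\|_1\le\kappa\rho\,r, \tag{5}$$

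where the last step uses $\|\Delta_T\|_1\le\sqrt k\,r$. As $C\Delta=0$, the first two inequalities in (5) show that $\Delta\in\mathbb C_J$.

With $t=\max\{1,r\}$, condition (3) therefore applies to $\Delta/t$. Since $D$ is convex and $D(0)=0$,

$$\kappa\,r\min\{r,1\}=\kappa r^2/t\le t\,D(\Delta/t)\le D(\Delta)\le\kappa\rho\,r. \tag{6}$$

Thus $\min\{r,1\}\le\rho<1$, so $r\le\rho$. This is the $\ell_2$ bound. The cone condition then gives $\|\Delta\|_1\le\frac{2J}{J-1}\|\Delta_T\|_1\le\frac{2J}{J-1}\sqrt k\,\rho$, which is the $\ell_1$ bound. □

## B. Proof of Theorem 2

Throughout, the hypotheses of Theorem 2 are in force. Set

$$h=\sqrt{\frac{\log q}{n}},\qquad Z_i=X_i\,\mathbf 1\{|X_i^T\beta^*|\le\tau\},\qquad N(u)=\frac1n\sum_{i=1}^n|Z_i^Tu| .$$

We need a lower bound on the seminorm $N$ and a standard Chernoff bound on the gradient. Discarding observations with a large linear predictor is a device of Negahban *et al.* (2012). Plan and Vershynin (2014, Lemma 2.1) treat averages of absolute values by symmetrization and contraction, and the small-ball method of Mendelson (2015) is similar in spirit. The contraction step below is an easy case of Ledoux and Talagrand (1991, Theorem 4.12), which we prove directly.

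**Lemma 1** (Lower Bound on the Seminorm)**.** *With probability at least $1-2/q$,*

$$N(u)\ge\mu\|u\|_2-4\sqrt{\kappa_u}\,h\,\|u\|_1\quad\text{for all }u\in\mathbb R^p .$$

*Proof.* By homogeneity, it suffices to show that $\mathsf EN(u)\ge\mu$ when $\|u\|_2=1$, and that

$$W=\sup_{\|u\|_1\le1}\{\mathsf EN(u)-N(u)\}$$

exceeds $4\sqrt{\kappa_u}\,h$ with probability at most $2/q$.

For the mean, let $\|u\|_2=1$, $\xi=X_1^Tu$ and $\eta=X_1^T\beta^*$. Assumption 2 gives $\mathsf E\xi^2\le\kappa_u$, $\mathsf E\eta^2\le\kappa_u\|\beta^*\|_2^2$ and $\Pr\{|\xi|>x\}\le2e^{-x^2/(2\kappa_u)}$. Integrating the tail yields $\mathsf E\xi^4\le16\kappa_u^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\mathsf EN(u)\ge\mathsf E|\xi|-\frac{\mathsf E|\xi\eta|}{\tau}\ge\frac{(\mathsf E\xi^2)^{3/2}}{(\mathsf E\xi^4)^{1/2}}-\frac{\kappa_u\|\beta^*\|_2}{\tau}\ge2\mu-\mu=\mu .$$

For the deviation, let $(Z_i')$ be an independent copy of $(Z_i)$, let $\epsilon_i$ be independent random signs, and let $t>0$. All suprema below are over $\|u\|_1\le1$. Then

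$$\mathsf Ee^{ntW}\le\mathsf E\exp\left(t\sup_u\sum_i\epsilon_i\left(|Z_i'^Tu|-|Z_i^Tu|\right)\right)\le\mathsf E\exp\left(2t\sup_u\sum_i\epsilon_i|Z_i^Tu|\right). \tag{7}$$

The first step uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second splits the supremum in two and applies Cauchy–Schwarz.

For bounded functions $f$ and $g$, the number $\sup(f+|g|)$ is the larger of $\sup(f+g)$ and $\sup(f-g)$, while $\sup(f-|g|)$ is at most the smaller. Hence $\mathsf Ee^{\sup(f+\epsilon|g|)}\le\mathsf Ee^{\sup(f+\epsilon g)}$ for a random sign $\epsilon$. Applying this to each $\epsilon_i$ in turn, conditionally on everything else, removes the absolute values on the right of (7). Therefore

$$\mathsf Ee^{ntW}\le\mathsf E\exp\left(2t\Big\|\sum_i\epsilon_iZ_i\Big\|_\infty\right)\le2\sum_{j=1}^p\left(\mathsf E\cosh(2tZ_{1j})\right)^n\le2p\,e^{2n\kappa_ut^2},$$

because $|Z_{1j}|\le|X_{1j}|$. Markov's inequality with $t=h/\sqrt{\kappa_u}$ gives $\Pr\{W>4\sqrt{\kappa_u}\,h\}\le2pe^{-2nh^2}\le2/q$. □

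**Lemma 2** (Size of the Gradient)**.** *With probability at least $1-2/q$, we have $2\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda$.*

*Proof.* Write $\eta_i=X_i^T\beta^*$ and $e_i=Y_i-\psi'(\eta_i)$, so that $\nabla\mathcal L(\beta^*)=-n^{-1}\sum_ie_iX_i$. By (1) and Assumption 3,

$$\mathsf E[\exp(\theta e_i)\mid X_i]=\exp\left(\frac{\psi(\eta_i+a\theta)-\psi(\eta_i)-a\theta\psi'(\eta_i)}{a}\right)\le\exp(aM_\psi\theta^2/2).$$

Let $G$ be an independent standard normal variable. For any real $t$ with $vt^2\le1/2$,

$$\mathsf E\exp(te_iX_{ij})\le\mathsf E\exp\left(t\sqrt{aM_\psi}\,GX_{ij}\right)\le\mathsf E\exp(vt^2G^2/2)=(1-vt^2)^{-1/2}\le e^{vt^2}.$$

Since $c_0\ge4$, we have $h\le1/2$, so we may take $t=\pm h\sqrt{2/v}$. Markov's inequality and a union bound give

$$\Pr\left\{\|\nabla\mathcal L(\beta^*)\|_\infty>\sqrt{8v}\,h\right\}\le2pe^{-2nh^2}\le2/q .$$

The claim follows because $\sqrt{8v}\,h=\lambda/2$. □

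*Proof of Theorem 2.* For $x\ge0$, let $H(x)=\int_0^x\min\{t,\mu\}\,dt$. This Huber function is convex and increasing, and equals $x^2/2$ on $[0,\mu]$. If $|\eta|\le\tau$, then $\psi''(\eta+t)\ge\gamma\mathbf 1\{|t|\le\mu\}$. Integrating twice,

$$\psi(\eta+x)-\psi(\eta)-\psi'(\eta)x\ge\gamma H(|x|)\quad\text{for all }x\in\mathbb R .$$

For $|\eta|>\tau$ the left side is still nonnegative. Now $D(u)$ is the average of these remainders at $\eta=X_i^T\beta^*$ and $x=X_i^Tu$, so Jensen's inequality gives

$$D(u)\ge\frac\gamma n\sum_{i=1}^nH(|Z_i^Tu|)\ge\gamma H(N(u)). \tag{8}$$

With probability at least $1-4/q$, the conclusions of both lemmas hold, and we work on that event. Every $u\in\mathbb C_2$ has $\|u\|_1\le4\sqrt s\,\|u\|_2$, and the choice of $c_0$ ensures that $16\sqrt{\kappa_us}\,h\le\mu/2$. Hence $N(u)\ge\mu\|u\|_2/2$ on $\mathbb C_2$, by Lemma 1. By (8), condition (3) holds with $J=2$ and $\kappa=\gamma\mu^2/8$.

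Lemma 2 is the left inequality in (4). The right inequality holds with $k=s$, because

$$\frac{3\sqrt s\,\lambda}{2\kappa}=\frac{c_2}{4}\sqrt s\,h<1 .$$

Theorem 1 now gives $\|\widehat\beta-\beta^*\|_2\le c_2\sqrt s\,h/4$ and $\|\widehat\beta-\beta^*\|_1\le6s\lambda/\kappa=c_2\,s\,h$. □
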